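# Consistency and stability of the modal algorithm for regression: a characterisation of the grouping schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modal algorithm fits a linear model to grouped data by alternating conditional-mode imputation with least squares. It is known to converge when the errors are symmetric and unimodal. We ask how the data must be grouped for the limit to be consistent, and for the iteration to remain stable when the errors have several modes. We assume independent identically distributed data, bounded regressors, a proportion $p\in(0,1)$ of exact responses, and random cut points independent of the regressors and errors. Both questions lead to one condition: the probability that an interval contains no cut point must depend only on its length. This condition is necessary and sufficient for consistency at all parameter values under all symmetric unimodal errors with finite mean. When the grouping intervals have uniformly bounded length, it is also necessary and sufficient for large-sample stability for every $p$ and every continuous error density with zero mean and finite variance. For a randomly shifted grid with continuous phase density, we determine the critical proportion of exact data for stability.

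*Keywords:* Global dynamics; Grouped data; Modal imputation; Consistency; Multimodal errors

## 1. Introduction

We study the modal algorithm for regression with grouped and nongrouped data, whose dynamics was analysed by Rivero, Castillo, Zufiria and Valdés [9].

The algorithm descends from the EM algorithm [3]. Each grouped response is replaced by its conditional mode under the current parameter, which is then updated by least squares. For symmetric unimodal errors, and exact data with a design of full rank, it is proved in [9] that all trajectories converge to one equilibrium point. That result holds for any grouping intervals, so it cannot say whether the equilibrium is close to the true parameter. It also leaves out multimodal errors, for which the modal step is in general discontinuous.

Likelihood methods may ignore the mechanism that produced the intervals, provided it is non-informative [5]. We ask which mechanisms the modal algorithm can tolerate. A mechanism, or *scheme*, is a random set of cut points independent of the data, and we call it *stationary* if the probability that an interval contains no cut point depends only on its length. In the sampling model of Section 2 we prove the following.

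- A stationary scheme gives a consistent estimate for all symmetric unimodal errors with finite mean. Under any other scheme, there is a two-sample regression with normal errors in which the slope is estimated inconsistently.
- Suppose that the grouping intervals have uniformly bounded length. Under a stationary scheme, the population system is a contraction for every continuous error density with zero mean and finite variance, whatever its number of modes. Under any other scheme, if the exact data are scarce enough, some such density produces an oscillation whose amplitude does not decrease with the sample size.

Thus a statistical property of unimodal errors and a dynamical property of multimodal errors single out the same schemes.

The closest earlier work, besides [9], is that of Anido, Rivero and Valdés [1], who study the procedure for unimodal errors and treat its limit as an M-estimator. The corresponding distance-to-interval loss also appears in learning from imprecise responses [2,6]. For a randomly shifted uniform grid, stationarity reduces to Schuchman's condition, which characterises the dithers that make a quantisation error uniform and independent of the signal [4,10]. We are not aware of a previous characterisation of the schemes suitable for the modal algorithm, nor of a stability result for it with multimodal errors.

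Section 2 introduces the model and the system, and Section 3 deals with consistency. Stability is proved in Section 4 and its converse in Section 5. Section 6 treats two examples, and Section 7 collects some final comments.

## 2. The model and the dynamic system

Consider independent copies of

$$z=x^{\mathrm t}a^*+\nu ,\tag{1}$$

where $a^*\in\mathbb R^m$, the regressor $x$ is bounded, $\Sigma=E(xx^{\mathrm t})$ is positive definite, and $\nu$ has density $f$ and mean zero. The case $m=1$, $x=1$ is the *location model*.

With probability $p\in(0,1)$, the response is recorded exactly. Otherwise a random closed set $\Pi\subset\mathbb R$ is drawn, and we only record the interval with end points

$$L(z)=\sup\{y\in\Pi: y\le z\},\qquad U(z)=\inf\{y\in\Pi:y\ge z\},$$

which may be infinite. The regressor, the error, the choice of source and $\Pi$ are mutually independent. For instance, $\Pi=h\mathbb Z$ is rounding and $\Pi=(-\infty,C]$ is right censoring at $C$. Put

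$$V(y,y')=\Pr(\Pi\cap[y,y']=\emptyset),\qquad y\le y'.$$

The scheme is *stationary* if $V(y,y')$ depends only on $y'-y$. Since $\Pr(z-L(z)>s,\ U(z)-z>s')=V(z-s,z+s')$ for fixed $z$ and $s,s'\ge0$, this is the same as saying that the law of $(z-L(z),U(z)-z)$ does not depend on $z$. A grid shifted by a uniform phase is stationary, and so is a homogeneous Poisson process.

Let $\mu(s,s')$ be the maximiser of $f$ on $[s,s']$. Among several maximisers we take the one nearest to zero, and the positive one if two remain. This is well defined in the two settings used below: $f$ symmetric and unimodal, or $f$ continuous and the interval bounded. The imputed residual at the prediction $t$ is

$$r(t)=\mu(L(z)-t,\,U(z)-t).$$

Let $z(a)=z$ for a datum from the exact source, and $z(a)=x^{\mathrm t}a+r(x^{\mathrm t}a)$ otherwise. For a sample of size $n$, the algorithm is

$$a_{k+1}=T_n(a_k),\qquad T_n(a)=\Sigma_n^{-1}\frac1n\sum_{i=1}^n x_iz_i(a),\qquad \Sigma_n=\frac1n\sum_{i=1}^nx_ix_i^{\mathrm t}.\tag{2}$$

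Its population version is $T(a)=\Sigma^{-1}E[x\,z(a)]$. If $f$ is symmetric and unimodal, $t+r(t)$ is the point of $[L(z),U(z)]$ nearest to $t$, and (2) is the system of [9].

The following lemma is an instance of the monotonicity of maximisers (see [11]).

**Lemma 1.** *The function $r$ is nonincreasing.*

**Proof.** The rule defining $\mu$ selects the greatest point of the interval for a fixed total order on $\mathbb R$. If $t<t'$ and $r(t)<r(t')$, then

$$L(z)-t'\le L(z)-t\le r(t)<r(t')\le U(z)-t'\le U(z)-t.$$

Both points lie in both intervals, so each is preferred to the other, which is impossible. □

Without unimodality, (2) may have no equilibrium. In the location model, take one exact datum $0$ and one grouped datum in $[-1,1]$, with $f$ symmetric and strictly increasing on $[0,2]$. Then every trajectory ends on the cycle $\{-\frac12,\frac12\}$. The relevant question is whether such behaviour survives as $n$ grows. We say that the system is *stable in large samples* if there is a nonrandom point $\bar a$ such that

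$$\sup_{a_0}\ \limsup_{k\to\infty}\|a_k-\bar a\|\to0\quad\text{almost surely as }n\to\infty .$$

We say that it *oscillates* if $m=1$ and there are two disjoint nonrandom compact intervals which, almost surely, $T_n$ maps into each other for all large $n$. These two properties exclude each other.

## 3. Consistency analysis of the equilibrium point

In this section the scheme is arbitrary, and $f$ is symmetric and unimodal with finite mean. Almost surely, for large $n$, the exact data have a design of full rank. By [9, Theorem 3], system (2) then converges from every initial point to a unique equilibrium $\hat a_n$.

Let $b_f(t)=E\,r(t)$, computed with $z=t+\nu$. For $s>0$ define

$$A(t,s)=\int_0^sV(t+s-w,t+s)\,dw,\qquad B(t,s)=\int_0^sV(t-s,t-s+w)\,dw .$$

**Lemma 2.** *Almost surely, $\hat a_n$ converges to the unique zero $\bar a$ of $G(a)=E[x(z(a)-x^{\mathrm t}a)]$. Moreover, $G(a^*)=(1-p)E[x\,b_f(x^{\mathrm t}a^*)]$, and*

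$$b_f(t)=\int_0^\infty f(s)\,[B(t,s)-A(t,s)]\,ds.\tag{3}$$

**Proof.** Let $G_n$ be the sample version of $G$, so that $G_n(\hat a_n)=0$. By Lemma 1,

$$(a-a')^{\mathrm t}(G_n(a')-G_n(a))\ge (a-a')^{\mathrm t}\Sigma_n^{ng}(a-a'),$$

where $\Sigma_n^{ng}\to p\Sigma$ is the contribution of the exact source to $\Sigma_n$. The same inequality holds for $G$ with $p\Sigma$. Being continuous and strongly monotone, $-G$ has a unique zero $\bar a$, and

$$\|\hat a_n-\bar a\|\le \|G_n(\bar a)\|/\lambda_{\min}(\Sigma_n^{ng})\to0 .$$

The expression for $G(a^*)$ follows from $E\nu=0$.

If $\nu=s>0$, then $r(t)=(L(t+s)-t)_+$. This is the length of the set of $w\in[0,s]$ for which $\Pi$ meets $[t+s-w,t+s]$, so its mean is $s-A(t,s)$. In the same way, the mean of $r(t)$ given $\nu=-s$ is $B(t,s)-s$. The symmetry of $f$ gives (3). □

**Lemma 3.** *The scheme is stationary if and only if, for every $t$, $A(t,s)=B(t,s)$ for almost every $s>0$.*

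**Proof.** The direct implication is clear. For the converse, put

$$Q(y,y')=\iint_{y\le u\le u'\le y'}V(u,u')\,du\,du',\qquad q(t,s)=Q(t,t+s).$$

By Fubini's theorem,

$$\int_0^sA(t,s')\,ds'=q(t,s),\qquad \int_0^sB(t,s')\,ds'=q(t-s,s).\tag{4}$$

Hence the continuous function $q(\cdot,s)$ has period $s$, for every $s>0$. Since $0\le V\le1$, we also have $|q(t,s)-q(t,s')|\le|s^2-s'^2|/2$ for all $t$. Combining this bound with the $s'$-periodicity of $q(\cdot,s')$, we obtain

$$|q(t+js',s)-q(t,s)|\le|s^2-s'^2|,\qquad j\in\mathbb Z .$$

If $s'/s$ is irrational, the points $t+js'$ are dense modulo $s$. Letting $s'\to s$ through such values shows that $q(\cdot,s)$ is constant. Thus $Q$ is translation invariant.

The integral of $V$ over $[y-\varepsilon,y]\times[y',y'+\varepsilon]$ equals

$$Q(y-\varepsilon,y'+\varepsilon)-Q(y,y'+\varepsilon)-Q(y-\varepsilon,y')+Q(y,y').$$

The integrand lies between $V(y-\varepsilon,y'+\varepsilon)$ and $V(y,y')$, and the former tends to the latter as $\varepsilon\to0$ because $\Pi$ is closed. Dividing by $\varepsilon^2$ and passing to the limit, we conclude that $V$ is translation invariant. □

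By the *two-sample design* we mean $x=(1,\xi)^{\mathrm t}$, where $\xi$ takes the values $0$ and $1$ with equal probability.

**Theorem 1.** *Fix $p\in(0,1)$.*

(i) *If the scheme is stationary, then $\hat a_n\to a^*$ almost surely, for every design as in Section 2, every $a^*$ and every symmetric unimodal density with finite mean.*

(ii) *If it is not stationary, the following holds for all $\sigma$ outside a set with no accumulation point in $(0,\infty)$. For the two-sample design with $N(0,\sigma^2)$ errors, there is a value of $a^*$ for which the estimated slope converges almost surely to a wrong value.*

**Proof.** Part (i) follows from Lemmas 2 and 3.

For (ii), the equation $G(a)=0$ splits into one equation for each sample. If the true mean of a sample is $t$, its fitted mean tends to $t+\vartheta(t)$, where $\vartheta(t)$ is the root of

$$p\,\vartheta=(1-p)\,E\,r(t+\vartheta),\qquad z=t+\nu .\tag{5}$$

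The two true means are arbitrary. Therefore the slope is consistent for every $a^*$ only if $\vartheta(t)$ is a constant $\vartheta$. Call $\sigma$ exceptional in this case.

We claim that $b_f\equiv0$ when $\sigma$ is exceptional. Write $v_w(y)=V(y,y+w)\in[0,1]$, so that

$$B(t,s)-A(t,s)=\int_0^s[v_w(t-s)-v_w(t+s-w)]\,dw .$$

The integral of the bracket with respect to $t$ over any bounded interval $I$ has modulus at most $2s$. By (3), $|\int_Ib_f|\le\sigma^2$ for every $I$. If $\vartheta>0$, then (5) and Lemma 1 give $b_f(t)\ge p\vartheta/(1-p)$ for all $t$, which contradicts this bound. The case $\vartheta<0$ is similar. Hence $\vartheta=0$, and (5) proves the claim.

Suppose now that the exceptional values accumulate in $(0,\infty)$. For each $t$, the function

$$\omega\mapsto\int_0^\infty e^{-\omega s^2}[B(t,s)-A(t,s)]\,ds$$

is analytic for $\operatorname{Re}\omega>0$, and it vanishes at $\omega=1/(2\sigma^2)$ for each exceptional $\sigma$. It is thus identically zero. By uniqueness of the Laplace transform and Lemma 3, the scheme is stationary. □

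**Remarks.** (i) Part (ii) applies whenever the data are grouped by countably many fixed classifications, that is, when $\Pi$ takes countably many values, not all equal to $\emptyset$ or $\mathbb R$. Indeed, one of these values has a gap with a finite end point, say a left end point $c$. Then $z-L(z)$ has an atom at $z-c$ for every $z$ in the gap, and a single law cannot have uncountably many atoms.

(ii) Consistency for one density does not imply stationarity. For uniform errors on $[-s,s]$, (3) and (4) give $b_f(t)=[q(t-s,s)-q(t,s)]/(2s)$. This vanishes identically for $\Pi=h\mathbb Z$ when $s$ is a multiple of $h$.

## 4. Global stability analysis under general errors

From now on, a density is *admissible* if it is continuous and has zero mean and finite variance. A *grouping scheme* is one for which $\Pi$ is locally finite and divides the line into cells of length at most a constant $H$.

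Let $\Lambda$ be the measure on pairs $l<u$ that gives the expected number of cells $(l,u)$ in a set. If $\Pr(z\in\Pi)=0$, as holds for almost every $z$, the law of the cell containing $z$ is the restriction of $\Lambda$ to $\{l<z<u\}$. The values $V(y,y')=\Lambda\{l<y,\ u>y'\}$ determine $\Lambda$, so the scheme is stationary exactly when $\Lambda$ is translation invariant. In the coordinates $l$ and $h=u-l$, this means that

$$\Lambda(dl,dh)=h^{-1}\,dl\,\eta(dh)\tag{6}$$

for a probability measure $\eta$ on $(0,H]$. The cell containing $z$ then has length $h$ with law $\eta$, and $z$ is uniformly placed in it.

We write $\|a\|_\Sigma^2=a^{\mathrm t}\Sigma a$. The next lemma covers stationary schemes, for which $\rho=1$, and schemes dominated by them.

**Lemma 4.** *Let $f$ be admissible and let a grouping scheme satisfy $\Lambda\le\rho\Lambda_0$, where $\rho\ge1$ and $\Lambda_0$ has the form (6). Put $\tau=(1-p)(2\rho-1)$.*

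(i) *$\|T(a)-T(a')\|_\Sigma\le\tau\|a-a'\|_\Sigma$ for all $a,a'$.*

(ii) *On each bounded set, $\sup\|T_n-T\|$ tends to zero almost surely and is $O_P(n^{-1/2})$, and $\sqrt n\,(T_n-T)$ is asymptotically equicontinuous.*

**Proof.** Under $\Lambda_0$, the mean of $r(t)$ given $z$ is $\psi(z-t)$, where

$$\psi(e)=\int\frac1h\int_{e-h}^{e}\mu(s,s+h)\,ds\,\eta(dh).$$

Since $e-h\le\mu(e-h,e)\le e\le\mu(e,e+h)\le e+h$, the function $\psi$ is Lipschitz and, almost everywhere,

$$\psi'(e)=\int\frac{\mu(e,e+h)-\mu(e-h,e)}{h}\,\eta(dh)\in[0,2].\tag{7}$$

For $t<t'$, the difference $r(t)-r(t')$ is nonnegative by Lemma 1. We may therefore bound its mean under $\Lambda$ by $\rho$ times its mean under $\Lambda_0$:

$$0\le E[r(t)-r(t')\mid z]\le2\rho\,(t'-t).\tag{8}$$

Thus $t\mapsto t+E[r(t)\mid z]$ has difference quotients in $[1-2\rho,1]$. It follows that $T(a)-T(a')=\Sigma^{-1}E[xY]$ for a variable $Y$ with $|Y|\le\tau|x^{\mathrm t}(a-a')|$. Bessel's inequality gives $\|\Sigma^{-1}E[xY]\|_\Sigma^2\le EY^2$, which proves (i).

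For (ii), write

$$T_n(a)-T(a)=\Sigma_n^{-1}\frac1n\sum_i\phi_{a,i},\qquad \phi_a=x\,\bigl(z(a)-x^{\mathrm t}T(a)\bigr).$$

The vector $\phi_a$ has mean zero and finite variance. Let $\|x\|\le R_0$ and $\|a-a'\|\le\varepsilon\le1$. By Lemma 1,

$$|z(a)-z(a')|\le R_0\varepsilon+r(x^{\mathrm t}a'-R_0\varepsilon)-r(x^{\mathrm t}a'+R_0\varepsilon).$$

The right-hand side is at most $H+3R_0$, and by (8) its mean is $O(\varepsilon)$. Its $L^2$ norm is therefore $O(\varepsilon^{1/2})$. As $T$ is Lipschitz, the map $a\mapsto\phi_a$ is $L^2$-continuous, and on a bounded set each of its components forms a class with polynomially growing $L^2$ bracketing numbers. Such a class is Glivenko–Cantelli and Donsker [12, Theorems 19.4 and 19.5]. Since $\Sigma_n\to\Sigma$, (ii) follows. □

**Theorem 2.** *Under the hypotheses of Lemma 4, assume that $\tau<1$. Then $T$ has a unique fixed point $\bar a$ and, almost surely for large $n$,*

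$$\|a_k-\bar a\|_\Sigma\le c\,\tau^k+\varepsilon_n\qquad\text{for all }a_0\text{ and all }k\ge1,$$

*where $c$ is a constant, $\varepsilon_n\to0$ almost surely and $\varepsilon_n=O_P(n^{-1/2})$. In particular, a stationary grouping scheme makes the system stable in large samples for every $p\in(0,1)$ and every admissible density.*

**Proof.** The fixed point is given by Lemma 4(i). Since $|z_i(a)-z_i|\le H$, the whole range of $T_n$ lies in a fixed ball $\mathcal B$ for large $n$. For $k\ge1$,

$$\|a_{k+1}-\bar a\|_\Sigma\le\tau\|a_k-\bar a\|_\Sigma+\sup_{\mathcal B}\|T_n-T\|_\Sigma .$$

It suffices to iterate this inequality and apply Lemma 4(ii). □

Although the trajectories need not converge for fixed $n$, they yield a regular estimate of the slopes.

**Corollary 1.** *Assume a stationary grouping scheme, an admissible density and a model with intercept, that is, $e_1^{\mathrm t}x=1$ for the first coordinate vector $e_1$. Then $\bar a=a^*+\vartheta e_1$ for some $\vartheta\in\mathbb R$. If $k_n/\log n\to\infty$, then for any initial points*

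$$\sqrt n\,(a_{k_n}-\bar a)\to N\!\left(0,\ \frac{E(z(\bar a)-x^{\mathrm t}\bar a)^2}{(1-\alpha)^2}\,\Sigma^{-1}\right)$$

*in distribution, where $\alpha=(1-p)\bigl(1-E\psi'(\nu-\vartheta)\bigr)$.*

**Proof.** Put $g(d)=d+E\psi(\nu-d)$. By (7), and because $\nu$ has a density, $g$ is continuously differentiable with $|g'|\le1$. Moreover,

$$T(a)=a^*+(1-p)\Sigma^{-1}E\bigl[x\,g(x^{\mathrm t}(a-a^*))\bigr].$$

Since $\Sigma^{-1}Ex=e_1$, the fixed point is $a^*+\vartheta e_1$ with $\vartheta=(1-p)g(\vartheta)$. The derivative of $T$ there is $\alpha I$, and $|\alpha|\le1-p$.

By Theorem 2, $a_k-\bar a=O_P(n^{-1/2})$ uniformly in $k\ge k_n/2$. Lemma 4(ii) then gives, uniformly in these $k$,

$$a_{k+1}-\bar a=\alpha(a_k-\bar a)+(T_n(\bar a)-\bar a)+o_P(n^{-1/2}).$$

Hence $a_{k_n}-\bar a=(1-\alpha)^{-1}(T_n(\bar a)-\bar a)+o_P(n^{-1/2})$. By stationarity, the residual $z(\bar a)-x^{\mathrm t}\bar a$ is independent of $x$, and the central limit theorem completes the proof. □

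## 5. Oscillations under non-stationary schemes

We measure the failure of stationarity by placing the length of each cell at a fixed relative position inside it. For $\theta\in[0,1]$, define the measure

$$\kappa_\theta(J)=\int h\,\mathbf 1\{l+\theta h\in J\}\,\Lambda(dl,dh),$$

and put $\bar\kappa=\sup\kappa_\theta(J)/|J|$, where the supremum is over $0<\theta<1$ and bounded intervals $J=(y,y']$. The next proof uses the moment method familiar from limited-angle tomography [8].

**Lemma 5.** *Every grouping scheme has $\bar\kappa\ge1$, with equality if and only if it is stationary.*

**Proof.** The cells partition the line, so $\int_0^1\kappa_\theta(J)\,d\theta=|J|$ and $\bar\kappa\ge1$. Under (6), every $\kappa_\theta$ is Lebesgue measure.

Conversely, let $\bar\kappa=1$ and put $\Gamma=h\Lambda$. This measure is finite on bounded sets. For a nonnegative continuous $\varphi$ of compact support, $\int\varphi\,d\kappa_\theta$ is continuous in $\theta$, is at most $\int\varphi$, and has average $\int\varphi$. It is therefore constant. By linearity,

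$$\int\varphi(l+\theta h)\,\Gamma(dl,dh)=\int\varphi,\qquad 0\le\theta\le1,\quad\varphi\in C_c^\infty(\mathbb R).$$

Differentiating $j\ge1$ times at $\theta=0$ gives $\int\varphi^{(j)}(l)h^j\,d\Gamma=0$. Hence the $l$-marginal of $h^j\Gamma$ has a polynomial density. This density is bounded by $H^j$, because $\kappa_0$ is Lebesgue measure, and so it is constant. Polynomials in $h$ are dense in $C[0,H]$, and we conclude that $\Gamma$ is translation invariant in $l$. □

**Theorem 3.** *If a grouping scheme satisfies $(1-p)\bar\kappa>1$, then the location model oscillates for some $a^*$ and some admissible density of compact support.*

**Proof.** We first find a place where an excess of cell length is concentrated. We then build a density whose conditional mode jumps from one end of those cells to the other.

*Step 1.* Choose $\theta\in(0,1)$ and $J$ with $(1-p)\kappa_\theta(J)>|J|$. By monotone convergence, the inequality persists when only cells of length at least some $h_0>0$ are counted. Divide $J$ into equal half-open intervals of length $2\delta<h_0\min(\theta,1-\theta)$. The inequality holds for one of them. After translating the scheme and the parameter together, we may assume that this interval is $(-\delta,\delta]$, and we take $a^*=0$. Every cell counted for this interval contains $[-\delta,\delta]$.

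Let $\zeta$ be independent of $\Pi$, with the symmetric triangular density $f_0$ on $[-\delta,\delta]$. Write $[L,U]$ for its cell and $S=L+\theta(U-L)$. Define

$$Y_-=\begin{cases}U,&S>-\delta,\\ L,&S\le-\delta,\end{cases}\qquad\qquad Y_+=\begin{cases}U,&S>\delta,\\ L,&S\le\delta,\end{cases}$$

and define $t_0$ and $\Delta$ by $t_0+\Delta=(1-p)EY_-$ and $t_0-\Delta=(1-p)EY_+$. Then $|t_0\pm\Delta|\le H$ and

$$2\Delta=(1-p)\,E\bigl[(U-L)\mathbf 1\{-\delta<S\le\delta\}\bigr]>2\delta .$$

Put $\gamma=(\Delta-\delta)/3$. We shall show that $T_n$ interchanges the nonempty intervals

$$J_-=[-H-1,\ t_0-\delta-\gamma],\qquad J_+=[t_0+\delta+\gamma,\ H+1].$$

*Step 2.* Let $W=\max(W_-,W_+)$, where

$$W_-(v)=-\frac{v+t_0}{\theta},\qquad W_+(v)=\frac{v+t_0}{1-\theta}.$$

This function is nonnegative and has Lipschitz constant $c_1=1/\min(\theta,1-\theta)$. Put $R=3H+1$, and choose $\ell=R/N$, with $N$ a positive integer, so that $(2c_1+1)\ell<\gamma$. Let $K=\max f_0/\ell$ and

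$$f=(1-\varepsilon)f_0+\sum_{|j|\le N}\beta_j ,$$

where $\beta_j$ is the symmetric triangular bump with centre $j\ell$, height $K(1+W(j\ell))$ and area $\varepsilon/(2N+1)$. The bumps have equal areas and symmetric centres, so $f$ has mean zero. For small $\varepsilon$ their half-widths are less than $\ell/2$, and then

$$f(j\ell)\ge K\bigl(1+W(j\ell)\bigr),\qquad f(v)\le K\bigl(1+W(v)+(c_1+1)\ell\bigr)\quad\text{for all }v .$$

If $[s,s']\subset[-R,R]$ has length at least $\ell$, each of its points is within $\ell$ of a centre belonging to $[s,s']$. The last two inequalities therefore give

$$W(\mu(s,s'))>\max_{[s,s']}W-\gamma .\tag{9}$$

For shorter intervals, (9) follows from the Lipschitz bound alone.

*Step 3.* Let $|t|\le H+1$ and apply (9) to $[s,s']=[L-t,U-t]\subset[-R,R]$, writing $\mu=\mu(s,s')$. Observe that

$$W_+(s')-W_-(s)=\frac{S-(t-t_0)}{\theta(1-\theta)} .$$

If $S-(t-t_0)\ge\gamma$, then $W_-(\mu)\le W_-(s)\le W_+(s')-\gamma<W(\mu)$. Hence $W_+(\mu)=W(\mu)>W_+(s')-\gamma$, and so $t+\mu\ge U-\gamma$. Symmetrically, $S-(t-t_0)\le-\gamma$ implies $t+\mu\le L+\gamma$. As the imputed value $t+\mu$ always lies in $[L,U]$, we obtain

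$$t+\mu\ge Y_--\gamma\quad(t\in J_-),\qquad t+\mu\le Y_++\gamma\quad(t\in J_+).$$

*Step 4.* Regard $f$ as a mixture of $f_0$ and the bumps. For $t\in J_-$, each $z_i(t)$ is bounded below by a variable that does not depend on $t$. This variable is $z_i$ for an exact datum from $f_0$, it is the corresponding copy of $Y_--\gamma$ for a grouped datum from $f_0$, and it is $-2R$ for a datum from the bumps. As $\varepsilon\to0$, its mean tends to

$$(1-p)(EY_--\gamma)\ge t_0+\Delta-\gamma=t_0+\delta+2\gamma .$$

Fix $\varepsilon$ small enough. By the strong law, $T_n>t_0+\delta+\gamma$ on $J_-$ for all large $n$. Also $|T_n|\le|n^{-1}\sum z_i|+H\le H+1$ eventually. Thus $T_n(J_-)\subset J_+$, and the inclusion $T_n(J_+)\subset J_-$ is proved in the same way. □

If some fixed interval is a cell with positive probability, then $\kappa_\theta$ has an atom and $\bar\kappa=\infty$. For ordinary rounding, therefore, no proportion $p<1$ of exact data guarantees stability.

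We can now state the characterisation.

**Corollary 2.** *For a grouping scheme, the following are equivalent. In* (b) *and* (c)*, $p\in(0,1)$ is any fixed value.*

(a) *The scheme is stationary.*

(b) *The estimate is consistent for every design, every $a^*$ and every symmetric unimodal density with finite mean.*

(c) *In the two-sample design, the slope is consistent for every $a^*$ and every centred normal error law.*

(d) *The system is stable in large samples for every $p\in(0,1)$, every design, every $a^*$ and every admissible density.*

**Proof.** Theorem 1 gives the equivalence of (a), (b) and (c), and Theorem 2 shows that (a) implies (d). If (a) fails, then $\bar\kappa>1$ by Lemma 5, and Theorem 3 applies to every $p<1-1/\bar\kappa$. □

## 6. Some examples

We first consider a grid whose phase is random, though not necessarily uniform. In this case the amount of exact data needed for stability can be computed.

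**Theorem 4.** *Let $\Pi$ be a random translate of $h\mathbb Z$ whose points have a continuous intensity $\lambda$. Put*

$$\rho=h\max\lambda,\qquad p_c=\frac{2\rho-2}{2\rho-1}.$$

*If $p>p_c$, the system is stable in large samples for every design, every $a^*$ and every admissible density. If $p<p_c$, the location model oscillates for some $a^*$ and some admissible density.*

**Proof.** Here $\Lambda\le\rho\Lambda_0$, where $\Lambda_0$ corresponds to a uniform phase, and $\bar\kappa=\rho$. The inequality $p>p_c$ is equivalent to $(1-p)(2\rho-1)<1$, so the first assertion follows from Theorem 2.

Let $p<p_c$. By Theorem 3 we may assume that $(1-p)\rho\le1$, and we can then choose $M>1$ with $(1-p)((\rho-1)M+\rho)<M$. Translate so that $\lambda$ is maximal at $0$, and take $a^*=0$. For small $\gamma>0$ and much smaller $\varepsilon>0$, let $f$ consist of three symmetric triangular bumps. The central one is at $0$, with mass $1-\varepsilon$ and half-width $\varepsilon$. The outer ones are at $\pm(h-\gamma)$, each with mass $\varepsilon/2$ and half-width $\varepsilon^3$, so they are taller than the central one.

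Let $|t|\le M\gamma$, and let $[L,U]$ be the cell containing $0$. Outside an event of probability $O(\varepsilon)$, uniformly in $t$, the response lies in this cell and no end point of $[L-t,U-t]$ falls inside a bump. The imputed residual is then $-(h-\gamma)$ if $U<t+\gamma$, it is $h-\gamma$ if $L>t-\gamma$, and it is $0$ otherwise. Hence

$$T(t)=(1-p)\Bigl[t-(h-\gamma)\int_0^{(t+\gamma)_+}\lambda+(h-\gamma)\int_{-(\gamma-t)_+}^0\lambda\Bigr]+O(\varepsilon).$$

Letting first $\varepsilon$ and then $\gamma$ tend to zero, $T(\gamma u)/\gamma$ converges uniformly on $[-M,M]$ to the odd function

$$\iota(u)=(1-p)\bigl[u-\rho(u+1)_++\rho(1-u)_+\bigr].$$

For $1\le u\le M$ we have $\iota(u)=-(1-p)((\rho-1)u+\rho)\in(-M,-1)$. So, for suitable $\gamma$ and $\varepsilon$, $T$ maps each of $[\gamma,M\gamma]$ and $[-M\gamma,-\gamma]$ into a compact subset of the interior of the other. By Lemma 4(ii), $T_n$ interchanges these intervals for large $n$. □

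For instance, if $\lambda(y)=h^{-1}(1+\frac12\cos(2\pi y/h))$, then $p_c=1/2$. With a uniform phase, $p_c=0$ and $\iota(u)=-(1-p)u$ on $[-1,1]$, so the contraction constant $1-p$ of Lemma 4 cannot be improved.

Our second example is right censoring at a fixed level $C$, as in the motorette experiment analysed in [9]. For symmetric unimodal errors, $r(t)-\nu=-(z-\max(C,t))\mathbf 1\{z>C\}$ when $z=t+\nu$. Therefore

$$b_f(t)=\begin{cases}-E\,(\nu-(C-t))_+, & t\le C,\\[2pt] -E\,[\nu\,\mathbf 1\{\nu>t-C\}], & t>C.\end{cases}$$

This is strictly negative whenever $f$ is everywhere positive. In a model with intercept, the first component of the modal estimating function then has negative mean at the true parameter. The same is true if $C$ varies with the regressor, as it does in that experiment.

## 7. Concluding remarks

For grouping intervals of uniformly bounded length, consistency under all symmetric unimodal errors and large-sample stability under all admissible errors, for every $p$, are each equivalent to stationarity of the scheme. The equivalence between consistency and stationarity also holds without the bound on the lengths. When the experimenter chooses the classification, stationarity can be secured by shifting a grid independently and uniformly for each observation.

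The results have some limits. The necessity statements allow the true parameter to be arbitrary, and they do not describe the schemes that are adequate on a prescribed bounded range. Large-sample stability does not imply convergence for a fixed sample. We have not treated stability for unbounded cells or at $p=p_c$. For a general non-stationary grouping scheme, Theorems 2 and 3 only bound the critical proportion of exact data, and its value remains open.

## References

[1] C. Anido, C. Rivero, T. Valdés, Modal iterative estimation in linear models with unimodal errors and non-grouped and grouped data collected from different sources, Test 9 (2000) 393–416.

[2] X. Cheng, Y. Cao, X. Li, B. An, L. Feng, Weakly supervised regression with interval targets, arXiv:2306.10458, 2023.

[3] A.P. Dempster, N.M. Laird, D.B. Rubin, Maximum likelihood from incomplete data via the EM algorithm, J. Roy. Statist. Soc. B 39 (1977) 1–38.

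[4] R.M. Gray, T.G. Stockham, Dithered quantizers, IEEE Trans. Inform. Theory 39 (1993) 805–812.

[5] D.F. Heitjan, D.B. Rubin, Ignorability and coarse data, Ann. Statist. 19 (1991) 2244–2253.

[6] E. Hüllermeier, Learning from imprecise and fuzzy observations: data disambiguation through generalized loss minimization, Internat. J. Approx. Reason. 55 (2014) 1519–1534.

[7] G.J. McLachlan, T. Krishnan, The EM Algorithm and Extensions, Wiley, New York, 1997.

[8] F. Natterer, The Mathematics of Computerized Tomography, Teubner, Stuttgart, 1986.

[9] C. Rivero, Á. Castillo, P.J. Zufiria, T. Valdés, Global dynamics of a system governing an algorithm for regression with censored and non-censored data under general errors, J. Comput. Appl. Math. 166 (2004) 535–551.

[10] L. Schuchman, Dither signals and their effect on quantization noise, IEEE Trans. Commun. Technol. 12 (1964) 162–165.

[11] D.M. Topkis, Minimizing a submodular function on a lattice, Oper. Res. 26 (1978) 305–321.

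[12] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, Cambridge, 1998.
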